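\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Gradient-based dimension reduction in polynomial time\\ for identifiable models with a light-tailed index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the effective directions for regression can be found in time polynomial in the input dimension $m$, when the input distribution is unknown and its coordinates may be strongly dependent. We assume that the input has bounded covariance, that its projection on a fixed number of effective directions has exponential tails, and that the link function can be approximated by Lipschitz functions. The method uses the eigenvectors of a matrix of derivatives of a penalized polynomial regression. For any fixed accuracy, it compresses the input to $O(m^{1-c})$ linear features in polynomial time, and it recovers the effective directions if they are identifiable in a quantitative sense. For smooth nondegenerate links and input densities with bounded Fisher information and third moments, identifiability is automatic, and the time is polynomial jointly in $m$ and the inverse accuracy. Without identifiability, finding any bounded number of informative features is NP-hard under randomized reductions, although prediction remains easy.
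\end{abstract}

\section{Introduction}

Dimension reduction is meant for data with many variables. Yet the methods that assume little about the data are mostly analyzed with the number of variables fixed, and those analyzed in high dimension rely on a special form of the input distribution. This paper studies how far generality and efficiency can be had together.

Let $X$ be a random vector in $\R^m$ and $Y$ a response of any type. We consider the model
\begin{equation}\label{eq:edr}
Y\indep X\mid B^TX,
\end{equation}
where $B$ is an $m\times d$ matrix with $B^TB=I_d$. Its column space is the \emph{EDR space}, and we call $Z=B^TX$ the \emph{index}. We keep $d$ fixed and look for estimators whose sample size and running time are polynomial in $m$.

Inverse regression \cite{Li91} is fast, but it needs a symmetry of $X$ such as ellipticity, and it can miss directions. Local smoothing and semiparametric methods \cite{HJPS01,Xia07,DJS08,MZ13} avoid the symmetry. Their theory treats $m$ as a constant, and the smoothing methods start from a nonparametric estimate in $\R^m$. The smoothed gradient method of \cite{YXKH23} uses the density of $X$ or an estimate of it.

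Kernel dimension reduction \cite{FBJ09} applies to general $X$ and $Y$, but leads to a non-convex problem. Fukumizu and Leng \cite{FL11} replace it by an eigenproblem for the averaged outer product of the gradients of a kernel regression. Their method, gKDR, aims at high-dimensional data without strong distributional assumptions. They prove convergence of the matrix for fixed $m$ under range conditions on covariance operators, and they ask whether the true EDR space is found.

Guarantees polynomial in $m$ are known for particular inputs. For Gaussian $X$, the gradient matrix of a polynomial regression reduces the dimension to a constant \cite{DKKTZ21,TV26}. The gradient matrix of kernel ridge regression is analyzed in a high-dimensional multi-index model in \cite{ZDDF26}, and multi-index models are learned under log-concave inputs in \cite{DKM26}. Polynomial regression \emph{predicts} well under weaker conditions \cite{KKMS08,CKKMS24}, but the predictor may depend on all $m$ variables.

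We assume that $X$ has bounded covariance, that the $d$-dimensional index has exponential tails, and that the link is approximately Lipschitz. Under these assumptions, made precise in Sec.~\ref{sec:setting}, we prove the following.
\begin{itemize}
\item For any fixed accuracy, $O(m^{1-c})$ linear features that retain the regression can be found in polynomial time (Theorem \ref{thm:main}).
\item If every nearly sufficient subspace of that dimension nearly contains the EDR space, then the EDR space itself is found to any fixed accuracy in polynomial time (Theorem \ref{thm:recover}).
\item If $X$ has a density with bounded Fisher information and third moments, and the link is smooth and nondegenerate, the EDR space is found with error $\eps$ in time polynomial in $m$ and $1/\eps$ (Theorem \ref{thm:full}).
\item Without identifiability, finding a bounded number of informative features is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, it stays intractable when all projections of $X$ have exponential tails (Theorem \ref{thm:hard}).
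\end{itemize}
To our knowledge, these are the first polynomial-time recovery guarantees for general links in which the directions outside the EDR space may have heavy tails and arbitrary dependence. No symmetry, log-concavity or Poincar\'e inequality is used.

\section{Dimension reduction by derivatives of a polynomial regression}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $P_W$ for the orthogonal projector onto a subspace $W$. The letter $G$ denotes a standard Gaussian vector in $\R^m$ that is independent of the data.

\subsection{Loss of a subspace and identifiability}
\label{sec:setting}

As in gKDR, the response enters through a feature map. We take a fixed map $\Phi$ with values in $[-1,1]^J$ and put $U=\Phi(Y)$. Examples are class indicators, slices, and finitely many coordinates of the feature map of a bounded kernel. Under \eq{eq:edr},
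\[
E[U\mid X]=f(Z)
\]
for a \emph{link} $f:\R^d\to[-1,1]^J$, and this is the only consequence of \eq{eq:edr} that we use. Fix $L\ge1$ and a function $\ell:(0,\infty)\to(0,\infty)$. Our assumptions are:
\begin{itemize}
\item[(A1)] $E[XX^T]\preceq I_m$.
\item[(A2)] $E\exp\bigl\{|Z|/(L(1+|X|/\sqrt m))\bigr\}\le2$.
\item[(A3)] For each $\eta>0$ there is an $\ell(\eta)$-Lipschitz map $f_\eta:\R^d\to[-1,1]^J$ with $E|f(Z)-f_\eta(Z)|^2\le\eta$.
\end{itemize}
Condition (A2) holds if $Ee^{|Z|/L}\le2$. The factor $1+|X|/\sqrt m$ also admits every spherically symmetric $X$, with $L$ depending only on $d$. For a fixed law of $Z$, every measurable link satisfies (A3) with some $\ell$. Constants below may depend on $d,J,L,\ell$ and on other parameters as indicated. They never depend on $m$, or on the distribution in any other way.

For a subspace $W\subset\R^m$ and $\tau\ge0$, define
\[
\Delta_\tau(W)=E\bigl|f(Z)-E[f(Z)\mid P_W(X+\tau G)]\bigr|^2,
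\qquad
\delta(W)=\|(I-P_W)B\|.
\]
The \emph{loss} $\Delta_\tau(W)$ is the part of the regression that is lost when $X$ is seen only on $W$ and with resolution $\tau$. It is nondecreasing in $\tau$. A positive $\tau$ matters for discrete inputs, where one exact generic projection determines $X$. If $\dim W=d$, then $\delta(W)$ is the sine of the largest angle between $W$ and the EDR space.

Let $\gamma:[0,1]\to[0,\infty)$ be nondecreasing and positive on $(0,1]$. The model is \emph{$(r,\tau,\gamma)$-identifiable} if
\begin{equation}\label{eq:ident}
\Delta_\tau(W)\ge\gamma(\delta(W))\qquad\text{for all $W$ with }\dim W\le r.
\end{equation}
For $r=m$ and $\tau=0$, this is a quantitative form of the usual requirement that every sufficient subspace contain the EDR space, which is then the central subspace \cite{Cook98}. The condition becomes weaker as $r$ decreases or $\tau$ increases.

Identifiability holds in the usual setting of gradient methods. Write $\nabla f$ for the $J\times d$ Jacobian, fix $\mu>0$, and consider:
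\begin{itemize}
\item[(S1)] $X$ has a density $\rho$ with $\int|\rho(x+u)-\rho(x)|\,dx\le L|u|$ for all $u\in\R^m$.
\item[(S2)] $f$ and $\nabla f$ are $L$-Lipschitz, and $E[\nabla f(Z)^T\nabla f(Z)]\succeq\mu I_d$.
\end{itemize}
Condition (S1) holds if the Fisher information matrix of $\rho$ is at most $L^2I_m$. In particular, it holds for $X_0+L^{-1}G$ with any $X_0$ independent of $G$. The last part of (S2) says that the population matrix of gKDR for the features $\Phi$ has $d$ eigenvalues of size at least $\mu$.

\begin{prop}\label{prop:ident}
Under {\rm(S1)} and {\rm(S2)}, there is $c=c(L,\mu)>0$ such that $\Delta_0(W)\ge c\,\delta(W)^2$ for every subspace $W$.
\end{prop}

\subsection{The derivative matrix of a polynomial}

Gradients at the data points do not suffice for general inputs. The polynomial $(3z-z^3)/2$ separates the points $z=\pm1$, although its derivative vanishes at both. We therefore include higher derivatives. For polynomial maps $q,q':\R^m\to\R^J$, put
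\[
\la q,q'\ra_x=\sum_{j\ge0}\frac1{j!}\la\nabla^jq(x),\nabla^jq'(x)\ra
=\sum_\alpha\frac1{\alpha!}\la\partial^\alpha q(x),\partial^\alpha q'(x)\ra .
\]
This is the inner product of the reproducing kernel Hilbert space with kernel $\exp\la y-x,y'-x\ra$, taken in each coordinate. The \emph{derivative matrix} of a polynomial map $p$ is
\[
M_p(x)=\bigl(\la\partial_ap,\partial_bp\ra_x\bigr)_{a,b=1}^m .
\]
It is positive semidefinite, and its term $j=0$ is the outer product of gradients. If $p(x)=\pi(B^Tx)$, then $M_p(x)=BM_\pi(B^Tx)B^T$.

This matrix controls $p$ along entire lines. Let $\deg q\le k$ and $|v|=1$. Rotating $v$ to the first coordinate vector gives
\[
\|\partial_vq\|_x^2=\sum_\alpha\frac{\alpha_1}{\alpha!}|\partial^\alpha q(x)|^2\le k\|q\|_x^2 .
\]
Hence $\|q\|_{x+tv}=\|e^{t\partial_v}q\|_x\le e^{\sqrt k|t|}\|q\|_x$. Applying this to the directional derivatives of a polynomial $p$ of degree at most $k$, and integrating along the segment, we obtain
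\begin{equation}\label{eq:shift}
M_p(x+tv)\preceq e^{2\sqrt k|t|}M_p(x),\qquad
|p(x+tv)-p(x)|^2\le t^2e^{2\sqrt k|t|}\,v^TM_p(x)v .
\end{equation}

\subsection{The proposed method}

\subsubsection{Algorithm}
\label{sec:alg}

Let $(X_i,U_i)_{i\le n}$ be an i.i.d.\ sample. The parameters are a degree $k$, a cutoff $T$, a penalty $\lambda$, a tolerance $\eta$ and two ranks $r_0$ and $r$.

\paragraph{Regression and eigendecomposition.}
Let $\mathcal I=\{i:|X_i|\le T\sqrt m\}$ and $\widehat M_p=\frac1n\sum_{i\in\mathcal I}M_p(X_i)$. Let $\hat p$ minimize, to within $\eta$,
\begin{equation}\label{eq:obj}
\frac1n\sum_{i\in\mathcal I}|U_i-p(X_i)|^2+\lambda\tr\bigl(\widehat M_p^{1/2}\bigr)
\end{equation}
over polynomial maps of degree at most $k$. Put $\widehat M=\widehat M_{\hat p}$, and let $\widehat V$ be the span of its top $r_0$ eigenvectors. A rank larger than $m$ is read as $m$.

\paragraph{Compression.}
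Let $P$ project onto the top $r$ eigenvectors of $\widehat M$, and put $P^\perp=I-P$. Draw $r\times m$ matrices $S_1,\dots,S_k$ with independent standard Gaussian entries, and set
\begin{equation}\label{eq:sketch}
A_l=P+r^{-1}P^\perp S_l^TS_lP^\perp .
\end{equation}
Let $\widehat W$ be the sum of the ranges of the $A_l$. Its dimension is at most $(k+1)r$.

\paragraph{Search.}
The following procedure, Search$(V,t,\tau)$, selects at most $d$ directions from a subspace $V$ of bounded dimension. Take a $t$-net, in operator norm, of the $m\times d$ matrices $A$ with $A=P_VA$ and $\|A\|\le1$. Let $\mathcal G_t$ be the space of maps $\R^d\to\R^J$ that are constant on the cells of a grid of side $t$ covering $[-1/t,1/t]^d$, and zero outside the grid. On a fresh sample with independent noises $G_i$, minimize $\sum_i|U_i-g(A^T(X_i+\tau G_i))|^2$ over $A$ in the net and $g\in\mathcal G_t$. Return the range of the best $A$.

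\subsubsection{Discussion}

We have $\widehat M_p=D_pD_p^T$ for a matrix $D_p$ that is linear in $p$, so the penalty in \eq{eq:obj} is the trace norm of $D_p$. The problem is therefore convex, with $O(m^k)$ unknowns. On the relevant sublevel set, the Taylor coefficients of $p$ at a retained data point are polynomially bounded, and the ellipsoid method solves the problem in polynomial time. The size of the net in Search does not depend on $m$.

The penalty satisfies $2\tr M^{1/2}=\inf_{\Sigma\succ0}\{\tr(\Sigma^{-1}M)+\tr\Sigma\}$, as in \cite{AEP08}. Minimizing alternately in $p$ and $\Sigma$ gives a sequence of ridge regressions and eigendecompositions. This resembles the iterated gKDR of \cite{FL11} and the method of \cite{RBPB24}, but we do not analyze the speed of the alternation. Trace-norm penalties on derivatives, averaged over a Gaussian measure, were used for feature learning in \cite{FB24}. The random matrices in \eq{eq:sketch} are a sketch in the style of \cite{AMS99}.

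The scheme of polynomial regression, eigendecomposition and exhaustive search comes from the Gaussian case \cite{DKKTZ21}. There, all directions of small influence can be removed together. This fails for general inputs. For example, $|x|^2/m$ has small derivatives in every direction, but it may be very informative. We use \eq{eq:shift} to remove \emph{one} direction $v$ at a time, which requires only that $v^TX$ have bounded variance. Identifiability then shows that each such $v$ is nearly orthogonal to the EDR space, and these conclusions can be combined.

\subsubsection{Theoretical analysis}

The first theorem needs no identifiability.

\begin{thm}\label{thm:main}
For every $\eps\in(0,1)$ there are constants $k,r_0,C$ and $\tau>0$, and a choice of the other parameters, with the following property. Assume {\rm(A1)--(A3)} and $n\ge Cm^k$. Then, with probability at least $0.98$:
\begin{itemize}
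\item[(a)] $\dim\widehat W\le Cm^{k/(k+1)}$ and $\Delta_\tau(\widehat W)\le\eps$;
\item[(b)] for every unit vector $v\perp\widehat V$, there is a subspace $W_v\perp v$ with $\dim W_v\le Cm^{k/(k+1)}$ and $\Delta_\tau(W_v)\le\eps$.
\end{itemize}
\end{thm}

The degree $k$ is the one needed to approximate the link. If $f(Z)$ is a fixed nonconstant polynomial in $Z$, the proof works with its degree for every $\eps$.

\begin{thm}\label{thm:recover}
For every $\gamma$ and $\eps\in(0,1)$ there are constants $k,C,t,\tau>0$, and a choice of the other parameters, with the following property. Assume {\rm(A1)--(A3)}, and let the model be $(Cm^{k/(k+1)},\tau,\gamma)$-identifiable. Then, with probability at least $0.95$, Search$(\widehat V,t,\tau)$ returns a $d$-dimensional subspace $W$ with $\delta(W)\le\eps$. The whole procedure uses $Cm^k$ observations and time $Cm^C$.
\end{thm}

The hypothesis holds in particular for every $(m,0,\gamma)$-identifiable model. The exponents in Theorem \ref{thm:recover} depend on $\eps$. For smooth models, a local refinement removes this dependence.

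\begin{thm}\label{thm:full}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(S1)}, {\rm(S2)}, and $E|v^TX|^3\le L$ for all unit $v$. There are $k$ and $C$, depending only on $d,J,L,\mu$, and an algorithm with the following property. Given $\eps\in(0,1)$, it uses $Cm^k+Cm\eps^{-C}$ observations and time $C(m/\eps)^C$. With probability at least $0.9$, it returns a $d$-dimensional subspace $W$ with $\delta(W)\le\eps$.
\end{thm}

The algorithm neither knows nor estimates the density of $X$. Some dependence of $k$ on the link is to be expected, because statistical query lower bounds force it already for Gaussian inputs \cite{DPLB24}. All proofs are in the Appendix.

\section{Hardness without identifiability}

If the EDR space is not identifiable, one would accept any small subspace of small loss. Let $\mathrm{DR}(r)$ be the task of finding from i.i.d.\ observations, with probability at least $2/3$, a subspace $W$ such that
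\[
\dim W\le r\qquad\text{and}\qquad\Delta_{1/r}(W)\le1/2 .
\]
Observations are supplied to any polynomial number of bits. In the examples below, $U=Y$ is a uniform sign determined by $Z$, so the zero subspace has loss $1$.

\begin{thm}\label{thm:hard}
Each of the following classes satisfies {\rm(A1)--(A3)} with fixed $d,L,\ell$.
\begin{itemize}
\item[(a)] Consider the models in which $EX=0$, $E[XX^T]=I_m$, $Z$ is uniform on $\{\pm1\}^3$, and $Y=Z_1Z_2Z_3$. There is no randomized polynomial-time algorithm for $\mathrm{DR}(r)$ on this class
\begin{itemize}
\item for any constant $r$, unless $\mathrm{NP}\subset\mathrm{BPP}$;
\item for $r=\exp((\log m)^{1-\kappa})$ with any fixed $\kappa\in(0,1)$, unless $\mathrm{NP}$ has randomized quasi-polynomial algorithms;
\item for $r=m^c$ with some $c>0$, if $\mathrm{NP}\not\subset\mathrm{BPP}$ and the projection games conjecture \cite{Mosh15} holds.
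\end{itemize}
\item[(b)] There is a fixed law of $(Z,Y)$, with $d=6$, for which the following holds. Consider the models with this law that satisfy {\rm(A1)} and $Ee^{|v^TX|/L}\le2$ for all unit $v$. There is no randomized polynomial-time algorithm for $\mathrm{DR}(\exp((\log m)^{1/3}))$ on this class, unless 3-SAT with $N$ clauses can be solved in randomized time $2^{o(N)}$.
\end{itemize}
\end{thm}

In (a), cubic regression predicts $Y$ in polynomial time, so dimension reduction is harder than regression under these hypotheses. Theorem \ref{thm:main} compresses this class to dimension $O(m^{3/4})$. Under the conjecture in (a), a power of $m$ cannot be avoided in that theorem.

Part (a) uses H{\aa}stad's three-query test \cite{Has01}. Khot and Saket \cite{KS11} proved a related hardness result for learning intersections of halfspaces by functions of a bounded number of halfspaces, with unrestricted inputs. Part (b) rests on a theorem of Harrow and Montanaro \cite{HM13}, which was applied to the maximization of fourth moments in \cite{BBHKSZ12}.

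\section{Concluding remarks}

For inputs of bounded covariance with a light-tailed index and an approximately Lipschitz link, an eigenproblem for derivatives followed by a bounded search finds an identifiable EDR space in polynomial time. Without identifiability, even a weak form of the task is intractable under standard complexity hypotheses.

The results concern a modified estimator, not gKDR as originally defined. The constants are very large, and we make no claim about practical performance. Three questions remain open. We do not know whether (A2) can be dropped. We do not know the best exponent of $m$ in Theorem \ref{thm:main}(a). Finally, the hard models of Theorem \ref{thm:hard} need not be identifiable, so we have not settled the complexity when \eq{eq:ident} is assumed only for small $r$.

\appendix

\section{Preliminary lemmas}

For a predictor $h$, let $R(h)=E|U-h(X)|^2$, and let $\widehat R(h)$ be its empirical version. With $R^*=E|U-f(Z)|^2\le J$, the excess risk is
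\[
R(h)-R^*=E|h(X)-f(Z)|^2 .
\]
This also holds for predictors that use independent randomness. If such a predictor depends on $(X,G)$ only through $P_W(X+\tau G)$, its excess risk is at least $\Delta_\tau(W)$. We write $[h]$ for $h$ with each coordinate clipped to $[-1,1]$. Clipping never increases $|U-h|$.

\begin{lem}\label{lem:vc}
If $\mathcal F$ is a $D$-dimensional linear space of measurable maps into $\R^J$, then $E\sup_{h\in\mathcal F}|\widehat R([h])-R([h])|\le C\sqrt{D/n}$, where $C$ depends only on $J$.
\end{lem}

\begin{proof}
Each coordinate of $[h]$ ranges over a bounded VC-subgraph class of index at most $D+2$. The loss is a sum of Lipschitz functions of these coordinates. The claim follows from the uniform entropy bound for such classes and the maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{vdVW96}.
\end{proof}

\begin{lem}\label{lem:approx}
Let $\eta>0$, $T\ge1$ and $K=\{|X|\le T\sqrt m\}$. There is a finite set of polynomial maps $\R^d\to\R^J$, depending only on $d,J,L,\ell,\eta,T$, with the following property. Under {\rm(A2)} and {\rm(A3)}, it contains a map $\pi$ with $E[1_K|f(Z)-\pi(Z)|^2]\le\eta$.
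\end{lem}

\begin{proof}
Let $\omega(z)=\exp(-|z|/(4LT))$. By (A2),
\begin{equation}\label{eq:weight}
E[1_K\,\omega(Z)^{-2}]\le2 .
\end{equation}
The products of $\omega$ with polynomials are dense in $C_0(\R^d)$. Indeed, let a finite signed measure $\nu$ annihilate them. The Fourier transform of $\omega\nu$ is analytic near $\R^d$, and all its derivatives vanish at $0$. Hence $\nu=0$.

The maps $g\omega$, where $g:\R^d\to[-1,1]^J$ is $\ell(\eta/4)$-Lipschitz, form a relatively compact set in the supremum norm, by the Arzel\`a--Ascoli theorem. So finitely many polynomial maps $\pi$ suffice to achieve $\sup|g-\pi|^2\omega^2\le\eta/8$ for each such $g$. Take $g=f_{\eta/4}$ and use \eq{eq:weight}.
\end{proof}

\begin{lem}\label{lem:search}
Assume {\rm(A1)} and {\rm(A3)}. Let $t\in(0,1]$, $0\le\tau\le t$ and $\delta(V)\le t$. With probability at least $1-t/100$, Search$(V,t,\tau)$ returns $W$ with $\dim W\le d$ and
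\[
\Delta_\tau(W)\le2\eta+C_0(1+\ell(\eta))^2t^2\qquad\text{for all }\eta>0,
\]
where $C_0$ depends only on $d$ and $J$. For fixed $\dim V$, the required sample size is independent of $m$ and polynomial in $1/t$, and the time is polynomial in $m$ and $1/t$.
\end{lem}

\begin{proof}
The net contains an $A$ within $t$ of $P_VB$, so $\|A-B\|\le2t$. For $Z'=A^T(X+\tau G)$, (A1) gives $E|Z'-Z|^2\le5dt^2$ and $E|Z'|^2\le2d$. In particular, $Z'$ leaves the grid with probability at most $2dt^2$. Let $g\in\mathcal G_t$ agree with $f_\eta$ at the centers of the cells. Then $E|g(Z')-f_\eta(Z)|^2\le C(1+\ell(\eta))^2t^2$. Thus $g(Z')$ has excess risk at most $2\eta+2C(1+\ell(\eta))^2t^2$.

The fitted maps are cell averages, set to zero on empty cells, so clipping does not change them. The size of the net and $\dim\mathcal G_t$ are polynomial in $1/t$. Apply Lemma \ref{lem:vc} for each $A$, with input $(X,G)$, and use Markov's inequality and a union bound. With a sample of polynomial size and probability at least $1-t/100$, all the empirical risks involved are within $t^2$ of their means. The selected predictor then has risk at most $2t^2$ above that of $g(Z')$.
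\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put $\eta=\eps/(1300J)$ and $T=2/\sqrt\eta$. Let $k\ge1$ bound the degrees in Lemma \ref{lem:approx}, take $\pi$ from that lemma, and set $p^*(x)=\pi(B^Tx)$.

\paragraph{Step 1: the sample.}
By \eq{eq:weight}, each moment of $1_K|Z|$ is bounded by a constant. Hence $E\tr\widehat M_{p^*}=E[1_K\tr M_\pi(Z)]$ is bounded by a constant, and so is the variance of $1_K|U-p^*(X)|^2$. The mean of the latter variable is at most $R^*+\eta$. Since $\widehat M_{p^*}$ has rank at most $d$, we have $\tr\widehat M_{p^*}^{1/2}\le(d\tr\widehat M_{p^*})^{1/2}$.

Therefore, for large constants $\Lambda_0$ and $C$ and for $n\ge Cm^k$, the following hold together with probability at least $0.99$:
\begin{itemize}
\item[(i)] $\frac1n\sum_{i\in\mathcal I}|U_i-p^*(X_i)|^2\le R^*+2\eta$ and $\tr\widehat M_{p^*}^{1/2}\le\Lambda_0$;
\item[(ii)] $|\widehat R([p])-R([p])|\le\eta$ for all polynomial maps $p$ of degree at most $k$;
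\item[(iii)] for every $v$ with $|v|\le1$, at most $\eta n$ points satisfy $|v^TX_i|>T$ or $|X_i|>T\sqrt m$.
\end{itemize}
Here (i) follows from the inequalities of Chebyshev and Markov, and (ii) from Lemma \ref{lem:vc}. In (iii), each event has probability at most $2/T^2=\eta/2$ by (A1), and these events form a class of VC dimension $O(m)$.

Fix such a sample, and take $\lambda=\eta/\Lambda_0$. By (i), the value of \eq{eq:obj} at $\hat p$ is at most $R^*+4\eta$. Hence
\begin{equation}\label{eq:fit}
\frac1n\sum_{i\in\mathcal I}|U_i-\hat p(X_i)|^2\le R^*+4\eta,
\qquad
\tr\widehat M^{1/2}\le\Lambda:=5J/\lambda .
\end{equation}
The $j$-th eigenvalue of $\widehat M^{1/2}$ is thus at most $\Lambda/j$. From now on, let $v$ be either $0$ or a unit vector orthogonal to $\widehat V$. Then
\begin{equation}\label{eq:eig}
v^T\widehat Mv\le\Lambda^2/r_0^2,\qquad
\tr\widehat M\le\Lambda^2,\qquad
\tr(P^\perp\widehat M)\le\Lambda^2/r .
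\end{equation}

\paragraph{Step 2: a predictor that uses few directions.}
Let $\tilde p$ be the polar form of $\hat p$. This is the unique symmetric map of $k$ arguments that is affine in each and satisfies $\tilde p(x,\dots,x)=\hat p(x)$. By uniqueness, at any point $y$,
\begin{equation}\label{eq:polar}
\tilde p(y+u_1,\dots,y+u_k)=\sum_{H\subset\{1,\dots,k\}}\frac{(k-|H|)!}{k!}\,\nabla^{|H|}\hat p(y)\bigl[(u_l)_{l\in H}\bigr].
\end{equation}
Let $Q=I-vv^T$. Take $A_l$ from \eq{eq:sketch}, and let $G_1,\dots,G_k$ be independent standard Gaussian vectors. Define
\[
\xi_l(x)=A_lQ(x+\sqrt k\,\tau G_l),\qquad h(x)=\tilde p(\xi_1(x),\dots,\xi_k(x)).
\]
For fixed $(S_l,G_l)_l$, the map $h$ is a polynomial of degree at most $k$.

Let $W$ be the sum of the ranges of the $QA_l$. Then $W\perp v$, $\dim W\le(k+1)r$, and $A_lQ=A_lQP_W$. For $v=0$, we have $W=\widehat W$. With $G=k^{-1/2}\sum_lG_l$,
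\[
x+\sqrt k\,\tau G_l=(x+\tau G)+\sqrt k\,\tau\,(G_l-k^{-1/2}G),
\]
and the vectors $G_l-k^{-1/2}G$ are jointly independent of $G$. So, given the $S_l$ and for a new input $X$, the value $h(X)$ is a function of $P_W(X+\tau G)$ and of independent randomness. Writing $E'$ for the expectation over $(S_l,G_l)_l$, we get
\begin{equation}\label{eq:lossrisk}
E'\Delta_\tau(W)\le E'R([h])-R^* .
\end{equation}

\paragraph{Step 3: $h$ is close to $\hat p$ on most of the sample.}
Assume $a:=k\tau^2\le1$. Call $x$ \emph{good} if $|v^Tx|\le T$ and $|x|\le T\sqrt m$, and fix a good $x$. The vectors $\xi_l(x)$ are independent with mean $y=Qx$, because $E'A_l=I$. For fixed $w$, the covariance of $r^{-1}S_l^TS_lw$ is $(|w|^2I+ww^T)/r$. Conditioning on $G_l$ therefore gives
\[
\operatorname{Cov}\xi_l(x)\preceq aI+\frac{2(|x|^2+am)}rP^\perp\preceq\Sigma:=aI+bP^\perp,
\qquad b=\frac{4T^2m}r .
\]
Apply \eq{eq:polar} with $u_l=\xi_l(x)-y$. Its terms are mutually orthogonal, and $\binom kj((k-j)!/k!)^2\le1/j!$. Thus $E'h(x)=\hat p(y)$ and
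\[
E'|h(x)-\hat p(y)|^2\le\sum_{j=1}^k\frac1{j!}\bigl\la\nabla^j\hat p(y),\Sigma^{\otimes j}\nabla^j\hat p(y)\bigr\ra .
\]
The operator $\Sigma^{\otimes j}$ equals $a^j\le a$ on the range of $P^{\otimes j}$, and is at most $(1+b)^k$ on the orthogonal complement. Moreover, $I-P^{\otimes j}$ is at most the sum of the $j$ operators that apply $P^\perp$ to a single slot. Since $\nabla^j\hat p$ is symmetric, we obtain
\[
E'|h(x)-\hat p(y)|^2\le a\tr M_{\hat p}(y)+(1+b)^k\tr\bigl(P^\perp M_{\hat p}(y)\bigr).
\]
Now $y=x-(v^Tx)v$, so \eq{eq:shift} yields
\[
E'|h(x)-\hat p(x)|^2\le e^{2\sqrt kT}\Bigl\{T^2v^TM_{\hat p}(x)v+a\tr M_{\hat p}(x)+(1+b)^k\tr\bigl(P^\perp M_{\hat p}(x)\bigr)\Bigr\}.
\]
If $r\ge m$, the last term vanishes. Otherwise $1+b\le5T^2m/r$. Summing over the good sample points, which all belong to $\mathcal I$, and using \eq{eq:eig}, we get
\[
\frac1n\sum_{X_i\text{ good}}E'|h(X_i)-\hat p(X_i)|^2
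\le\Lambda^2e^{2\sqrt kT}\Bigl\{\frac{T^2}{r_0^2}+k\tau^2+\frac{(5T^2m)^k}{r^{k+1}}\Bigr\}.
\]
Choose the constant $r_0$ large, the constant $\tau$ small, and $r=\lceil C'm^{k/(k+1)}\rceil$ with a large constant $C'$, so that the right side is at most $\eta^2$.

\paragraph{Step 4: conclusion.}
At every point, $|U-[h]|^2\le|U-\hat p|^2+4\sqrt J\,|h-\hat p|$ and $|U-[h]|^2\le4J$. Use the first bound at the good points and the second at the others. By \eq{eq:fit}, Step 3 and (iii),
\[
E'\widehat R([h])\le R^*+(4+4\sqrt J+4J)\eta .
\]
By (ii) and \eq{eq:lossrisk}, it follows that $E'\Delta_\tau(W)\le13J\eta=\eps/100$. For $v=0$, Markov's inequality gives (a), except with probability $0.01$. For each unit $v\perp\widehat V$, some realization of $W$ has loss at most $\eps$, which gives (b). \qed

\section{Proof of Theorem \ref{thm:recover}}

Put $\eta_1=\gamma(\eps)/4$, and choose $t\in(0,1]$ with $C_0(1+\ell(\eta_1))^2t^2<\gamma(\eps)/2$. Apply Theorem \ref{thm:main} with accuracy $\min\{1,\gamma(t)\}/2$. Its conclusions remain true when $\tau$ is decreased, so we may assume $\tau\le t$. We also take $C\ge d$.

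Let $v\perp\widehat V$ be a unit vector. Since $\Delta_\tau(W_v)<\gamma(t)$, identifiability gives $\delta(W_v)<t$. As $v\perp W_v$,
\[
|B^Tv|=|B^T(I-P_{W_v})v|\le t .
\]
This holds for all such $v$, so $\delta(\widehat V)\le t$. By Lemma \ref{lem:search}, the output $W$ satisfies $\Delta_\tau(W)<\gamma(\eps)$. Identifiability now gives $\delta(W)<\eps<1$, which also forces $\dim W=d$. The failure probability is at most $0.03$. Since $\dim\widehat V\le r_0$, the search needs only a constant number of further observations. \qed

\section{Proofs for smooth densities}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
Let $t=\delta(W)>0$. Choose a unit vector $v\perp W$ with $B^Tv=tu$ and $|u|=1$. The variable $|\nabla f(Z)u|^2$ is at most $L^2$ and has mean at least $\mu$. Hence the set $\Omega=\{x:|\nabla f(B^Tx)u|^2\ge\mu/2\}$ has probability at least $\beta=\mu/(2L^2)$. Put $s=\min\{\beta/L,\sqrt\mu/(4L)\}$. For $x\in\Omega$,
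\[
|f(B^T(x+sv))-f(B^Tx)|\ge st\sqrt{\mu/2}-Ls^2t^2/2\ge st\sqrt\mu/2 .
\]
Let $\rho'(x)=\min\{\rho(x),\rho(x+sv)\}$. By (S1), $\int(\rho-\rho')\le Ls/2\le\beta/2$, so $\int_\Omega\rho'\ge\beta/2$.

The function $x\mapsto E[f(Z)\mid P_WX=P_Wx]$ takes the same value at $x$ and at $x+sv$. Comparing both values of the link with it gives
\[
\frac\beta2\cdot\frac{s^2t^2\mu}4\le\int|f(B^T(x+sv))-f(B^Tx)|^2\rho'(x)\,dx\le4\Delta_0(W).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
By (S2), condition (A3) holds with $\ell\equiv L$. By Proposition \ref{prop:ident} and Theorem \ref{thm:recover}, any constant error $t_0$ is reached with $Cm^k$ observations and probability $0.95$. We show how to halve the error. The step is a linearization around the current estimate, in the spirit of structure adaptation \cite{HJPS01}. Let $\theta\in(0,1)$ be a constant to be chosen, and put $t_0=\theta^2$. The constants $C_1,C_2,\dots$ do not depend on $\theta$.

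Suppose that $\widehat B$ has $d$ orthonormal columns, and that its range has error at most $t\le t_0$. Rotating $B$ and $f$ preserves the assumptions, so we may assume $\|B-\widehat B\|\le2t$. Put $\widehat Z=\widehat B^TX$ and $D=Z-\widehat Z$. Then $E|D|^3\le C_1t^3$ and $E|\widehat Z|^2\le d$.

Partition the ball $\{|z|\le\theta^{-3}\}$ into cells $\Omega_1,\dots,\Omega_N$ of diameter at most $\theta$, where $N$ depends only on $\theta$ and $d$. On each cell, let $F$ equal the value of $\nabla f$ at some point of that cell, and let $F=0$ outside the ball. We have
\[
|f(Z)-f(\widehat Z)-\nabla f(\widehat Z)D|\le2L\min\{|D|,|D|^2\}\le2L|D|^{3/2},
\]
and, by H\"older's inequality,
\[
\|(\nabla f-F)(\widehat Z)D\|_{L^2}\le L\theta\|D\|_{L^2}+L\|D\|_{L^3}\Pr(|\widehat Z|>\theta^{-3})^{1/6}\le C_2\theta t .
\]
As in Lemma \ref{lem:search}, some $g^*\in\mathcal G_{\theta t}$ with values in $[-1,1]^J$ satisfies $\|g^*(\widehat Z)-f(\widehat Z)\|_{L^2}\le C_3\theta t$. Since $t^{3/2}\le\theta t$, the predictor
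\[
h^*(x)=g^*(\widehat B^Tx)+F(\widehat B^Tx)(B-\widehat B)^Tx
\]
has excess risk at most $C_4\theta^2t^2$. It belongs to the known linear space
\[
\mathcal F=\Bigl\{x\mapsto g(\widehat B^Tx)+\sum_{j=1}^N1_{\Omega_j}(\widehat B^Tx)\,\Gamma_jx\ :\ g\in\mathcal G_{\theta t},\ \Gamma_j\in\R^{J\times m}\Bigr\},
\]
whose dimension is at most $JNm+\dim\mathcal G_{\theta t}$.

Let $\hat h$ be a least squares fit in $\mathcal F$ on a fresh sample of size $Cmt^{-C}$, with $C$ large in terms of $\theta$. The variable $|U-h^*(X)|^2$ has a bounded moment of order $3/2$. By the von Bahr--Esseen inequality \cite{vBE65}, its sample mean over $n$ points has $L^{3/2}$ error $O(n^{-1/3})$. Together with Lemma \ref{lem:vc} and Markov's inequality, this gives, with probability at least $1-t/100$,
\[
R([\hat h])\le\widehat R(\hat h)+\theta^2t^2\le\widehat R(h^*)+\theta^2t^2\le R^*+(C_4+2)\theta^2t^2 .
\]
Let $V$ be spanned by the columns of $\widehat B$ and the rows of the fitted $\Gamma_j$. Then $\dim V\le d+JN$, and $[\hat h]$ is a function of $P_Vx$. Proposition \ref{prop:ident} gives $\delta(V)\le C_5\theta t$.

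Now run Search$(V,C_5\theta t,0)$. By Lemma \ref{lem:search} with $\eta\to0$, and again by Proposition \ref{prop:ident}, its output has error at most $C_6\theta t$. Fix $\theta=1/(2\max\{1,C_5,C_6\})$. Then the error is halved, except with probability $2t/100$.

Repeat this for $t=t_0,t_0/2,\dots$ until the error is at most $\eps$. The total failure probability is at most $0.05+0.04$. There are $O(1+\log(1/\eps))$ rounds, each taking time polynomial in $m$ and $1/\eps$, with exponents that do not depend on $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

In both parts, $Y$ is a sign determined by $X$. With $h=E[Y\mid P_W(X+\tau G)]$ we have $|h|\le1$ and $\Delta_\tau(W)=1-E[Yh]$. So a solution of $\mathrm{DR}(r)$ satisfies $E[Yh]\ge1/2$ for $\tau=1/r$. In each part we bound $E[Yh]$ by a quantity that can be computed from $W$. The reductions stop the algorithm at its time bound, and reject if it does not return a subspace of dimension at most $r$.

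\begin{proof}[Proof of (a)]
A label cover instance consists of a bipartite graph, two finite label sets $\mathcal A$ and $\mathcal B$, and a map $\sigma_e:\mathcal A\to\mathcal B$ for each edge $e=(i,j)$. Its value is the largest fraction of edges with $\sigma_e(a_i)=b_j$, over all labelings $(a_i),(b_j)$. By the PCP and parallel repetition theorems \cite{ALMSS98,Raz98}, for every $q$, a 3-SAT formula with $N$ clauses can be mapped in time $N^{O(q)}$ to an instance of value $1$ if it is satisfiable, and of value at most $2^{-cq}$ otherwise. The projection games conjecture implies that it is NP-hard to distinguish value $1$ from value at most $S^{-c}$ for some $c>0$, where $S$ is the size of the instance, including the label sets.

\emph{The distribution.} Draw a uniform edge $e=(i,j)$, and let $\nu_i,\nu_j>0$ be the marginal probabilities of its endpoints. Draw independent uniform signs $Y$, $(\zeta_a)_{a\in\mathcal A}$ and $(\zeta'_b)_{b\in\mathcal B}$. Put $\zeta''_a=Y\zeta_a\zeta'_{\sigma_e(a)}$ and
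\[
X=\bigl(\nu_i^{-1/2}\mathbf e_i\otimes\zeta,\ \ \nu_j^{-1/2}\mathbf e_j\otimes\zeta',\ \ \nu_i^{-1/2}\mathbf e_i\otimes\zeta''\bigr),
\]
where $\mathbf e_i$ are coordinate vectors. Given the edge, all the signs in $X$ are centered and uncorrelated. Hence $EX=0$ and $E[XX^T]=I$.

Suppose that a labeling satisfies every edge. Take as columns of $B$ the unit vectors $\sum_i\nu_i^{1/2}\mathbf e_i\otimes\mathbf e_{a_i}$ in the first and third blocks, and $\sum_j\nu_j^{1/2}\mathbf e_j\otimes\mathbf e_{b_j}$ in the second. Then $Z=(\zeta_{a_i},\zeta'_{b_j},\zeta''_{a_i})$ is uniform on $\{\pm1\}^3$, and $Y=Z_1Z_2Z_3$.

\emph{Decoding a subspace.} The task becomes easier as $r$ grows, so assume $r\ge13$. For any instance and any $W$ with $\dim W\le r$, write
\[
P_WX=\sum_a\zeta_a\alpha_{ia}+\sum_b\zeta'_b\beta_{jb}+\sum_a\zeta''_a\alpha'_{ia},
\]
where $\alpha_{ia},\beta_{jb},\alpha'_{ia}$ are the projections of the scaled coordinate vectors. Each of $\sum_a|\alpha_{ia}|^2$, $\sum_b|\beta_{jb}|^2$ and $\sum_a|\alpha'_{ia}|^2$ has mean at most $\tr P_W\le r$ over the edges. Call an edge good if all three sums are at most $r^2$. At most a fraction $3/r$ of the edges is not good. Define
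\[
s(W)=r^{-4}\,E_e\Bigl[1_{e\text{ good}}\sum_a|\alpha_{ia}|^2\,|\beta_{j\sigma_e(a)}|^2\Bigr].
\]
We can label the endpoints of good edges independently, giving $i$ the label $a$ with probability at least $|\alpha_{ia}|^2/r^2$, and $j$ the label $b$ with probability at least $|\beta_{jb}|^2/r^2$. Thus the value of the instance is at least $s(W)$.

Regard $h$ as a function on $W$, and put $H(w)=E\,h(w+\tau P_WG)$. Gaussian integration by parts gives $|\nabla^3H[x,y,z]|\le\sqrt6\,\tau^{-3}|x||y||z|$. Fix a good edge, and set
\[
x_b=\sum_{\sigma_e(a)=b}\zeta_a\alpha_{ia},\qquad
y_b=\zeta'_b\beta_{jb},\qquad
z_b=\zeta'_b\sum_{\sigma_e(a)=b}\zeta_a\alpha'_{ia}.
\]
Then $P_WX=\sum_b(x_b+y_b+Yz_b)$. The triples $(x_b,y_b,z_b)$ are independent of each other and of $Y$. The law of each is unchanged when any two of its members change sign. For fixed $w$, it follows that
\begin{align*}
&\bigl|E[H(w+x_b+y_b+z_b)-H(w+x_b+y_b-z_b)]\bigr|\\
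&\qquad=\frac14\Bigl|E\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,H(w+\epsilon_1x_b+\epsilon_2y_b+\epsilon_3z_b)\Bigr|
\le2\sqrt6\,\tau^{-3}E\bigl[|x_b||y_b||z_b|\bigr].
\end{align*}
Change the signs of the $z_b$ one at a time, and apply the Cauchy--Schwarz inequality. Since $\sum_bE|z_b|^2\le r^2$,
\[
|E[Yh\mid e]|\le\sqrt6\,\tau^{-3}\,r\Bigl(\sum_a|\alpha_{ia}|^2|\beta_{j\sigma_e(a)}|^2\Bigr)^{1/2}.
\]
Averaging over the edges with $\tau=1/r$ gives
\[
E[Yh]\le3/r+\sqrt6\,r^6s(W)^{1/2}.
\]
Hence every solution of $\mathrm{DR}(r)$ has $s(W)>r^{-14}$.

An algorithm for $\mathrm{DR}(r)$ therefore distinguishes value $1$ from value at most $r^{-14}$: run it on simulated observations and compute $s(W)$. The three claims follow by taking $q$ constant, by taking $q=\lceil(\log N)^{1/\kappa}\rceil$, and from the conjecture, respectively.
\end{proof}

\begin{proof}[Proof of (b)]
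We use the two-prover protocol for 3-SAT of \cite{HM13}, with its soundness amplification. It maps a formula with $N$ clauses, in time polynomial in $p$, to a Hermitian matrix $0\preceq\Theta\preceq I$ on $\C^p\otimes\C^p$, where $\log p=q\sqrt N(\log N)^{O(1)}$. The maximum of $\la u\otimes v,\Theta(u\otimes v)\ra$ over unit vectors is $1$ if the formula is satisfiable, and at most $2^{-q}$ otherwise. We take $q=\lceil N^{1/3}\rceil$.

Let $g,g'$ be independent standard complex Gaussian vectors in $\C^p$, and let $Y$ be an independent uniform sign. Put
\[
X=(g,\ g',\ Y\,\Theta(g\otimes g'))\in\C^{2p+p^2}=\R^m .
\]
Then (A1) holds. Each unit projection of $X$ has the law of a Gaussian polynomial of degree at most two, with second moment at most $1$. By hypercontractivity, it has an exponential moment with an absolute constant $L$.

If the formula is satisfiable, then $\Theta(u\otimes v)=u\otimes v$ for some unit $u,v$. Projecting the three blocks on $u$, $v$ and $u\otimes v$ gives $Z=(z_1,z_2,Yz_1z_2)\in\C^3=\R^6$, where $z_1,z_2$ are independent standard complex Gaussians. So $Z$ determines $Y$, and the law of $(Z,Y)$ does not depend on the formula. This gives (A2) and (A3), after enlarging $L$ if necessary.

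For any formula and any $W$ with $\dim W\le r$, let $P_2$ and $P_3$ project onto the complex spans of the second and third blocks of the vectors in $W$. Their ranks are at most $r$. Write
\[
P_3\Theta(g\otimes g')=w+w',\qquad w=P_3\Theta(g\otimes P_2g').
\]
Given $(g,P_2g')$, the vector $w$ is fixed and $w'$ is symmetric. The only remaining information on $Y$ in $P_W(X+\tau G)$ is contained in the noisy projection of the third block. Given $Y$ as well, this projection has the law of $Yw+w'$ plus Gaussian noise of scale $\tau$. The two laws for $Y=\pm1$ have total variation distance at most $|w|/\tau$. Hence
\[
E[Yh]\le s(W)^{1/2}/\tau,\qquad s(W):=E|w|^2=|P_3\Theta(I\otimes P_2)|^2 .
\]
A solution of $\mathrm{DR}(r)$ thus has $s(W)\ge1/(4r^2)$.

If the formula is unsatisfiable, take orthonormal bases $(v_j)$ and $(c_l)$ of the ranges of $P_2$ and $P_3$. Since $\Theta^2\preceq\Theta$,
\[
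s(W)=\sum_{j,l}\max_{|u|=1}|\la c_l,\Theta(u\otimes v_j)\ra|^2\le r^22^{-q}.
\]
We have $\log m=N^{5/6}(\log N)^{O(1)}$. For $r=\exp((\log m)^{1/3})$ and large $N$, it follows that $r^22^{-q}<1/(8r^2)$. Computing $s(W)$ from the output therefore decides satisfiability in randomized time $m^{O(1)}=2^{o(N)}$.
\end{proof}

\end{document}
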